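\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ptwo}{\mathcal P_2}
\newcommand{\Wtwo}{\mathcal W_2}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\bz}{\mathbf z}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bB}{\mathbf B}
\newcommand{\eps}{\varepsilon}

\title{The Kramers--Smoluchowski Limit via a Single Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

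\begin{document}
\maketitle

\begin{abstract}
The first-order dynamics behind drifting generative models can be derived from a kinetic equation by removing inertia. The main theorem of \citet{shen} quantifies this step: for a Lipschitz mean-field force, the position law of the Vlasov--Fokker--Planck equation with mass $m$ stays within $\mathcal O(\sqrt m)$ of its overdamped limit in Wasserstein distance. The usual proof writes the position with a stochastic convolution, bounds four error terms, and applies Gronwall's inequality. We give a simpler proof under the same hypotheses. The overdamped process is the fixed point of a Picard map, and the kinetic position is the fixed point of the same map followed by a moving average in time. Averaging does not increase distances, so one contraction estimate both constructs the two processes and compares them. Their distance is at most twice the distance from the overdamped process to its own average, which has the size of a Brownian increment over a time of order $m$.
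\end{abstract}

\section{Introduction}

A light particle subject to friction and noise moves almost as a first-order diffusion. This approximation was discussed by \citet{kramers}, made rigorous by \citet{nelson}, and later extended to forces that depend on the law of the particle \citep{narita,duong,choi,huang}. It has recently entered generative modeling. \citet{shen} train one-step generators along a force derived from unbalanced optimal transport, and they recover the resulting flow from a kinetic equation. Their Theorem~1 bounds the error of removing the mass $m$ by a constant times $\sqrt m$.

The shortest earlier proof that we know is the coupling argument used by \citet{huang} and \citet{shen}. It starts from the well-posedness of two McKean--Vlasov equations. It then solves for the momentum, integrates again to obtain the position, and splits the error into four terms, which are controlled by a moment bound, It\^o's isometry and Gronwall's inequality. Lipschitz stability is thus established once to construct each process and once more to compare them. Can a single estimate do all three jobs?

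It can, because \emph{inertia acts as a moving average in time}. Let $\Gamma$ be the Picard map of the overdamped equation. The overdamped process $\bY$ and the kinetic position $\bX$ satisfy
\[
\bY=\Gamma\bY,\qquad \bX=A\Gamma\bX,
\]
where $A$ averages a curve over its recent past and adds a small term for the initial momentum. The force appears only in $\Gamma$, and the mass appears only in $A$. This paper makes two contributions.

\begin{itemize}\itemsep2pt
\item We show that $\Gamma$ and $A\Gamma$ are $\frac12$-contractions in the same norm, for every mass.
\item We deduce the full theorem of \citet{shen} from one triangle inequality. The error bound involves no stochastic integral and uses only the variance of a Brownian increment.
\end{itemize}
The theorem also asserts uniqueness of the weak solution. This standard fact is stated without proof by \citet{shen}, and we include its classical proof.

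\section{Preliminary}

Fix a friction $\gamma>0$, an inverse temperature $\beta>0$ and a horizon $T>0$. The force $F[q](\bx)$ is Lipschitz in the position $\bx$ and, in mean square, in the law $q$. The two constants have sum $\Lambda$ (Assumption~\ref{ass}). For $0<m\le1$ we abbreviate
\[
\eps:=m/\gamma,\qquad \ell:=\Lambda/\gamma,\qquad \sigma:=\sqrt{2/(\gamma\beta)}.
\]
We write $|\cdot|$ for the Euclidean norm, $\|\xi\|:=(\mathbb E|\xi|^2)^{1/2}$ for the norm of a random vector in $L^2$, and $t^+:=\max(t,0)$. The space $\Ptwo$ of laws with finite second moment carries the distance $\Wtwo(\alpha,\alpha'):=\inf\{\|\xi-\xi'\|:\xi\sim\alpha,\ \xi'\sim\alpha'\}$.

\subsection{Kinetic and Overdamped Equations}

The joint law $\mu_t=\mu_t^{m,\beta}$ of position and momentum, with position marginal $q_t^{m,\beta}$, evolves from $\mu_0^{m,\beta}$ by
\begin{equation}\label{eq:vfp}
\partial_t\mu_t+\nabla_{\bx}\cdot\Big(\frac{\bu}{m}\mu_t\Big)
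+\nabla_{\bu}\cdot\big(F[q_t^{m,\beta}]\,\mu_t\big)
=\frac\gamma m\nabla_{\bu}\cdot(\bu\,\mu_t)+\frac\gamma\beta\Delta_{\bu}\mu_t .
\end{equation}
Its overdamped counterpart is
\begin{equation}\label{eq:fp}
\partial_tq_t^\beta=-\frac1\gamma\nabla\cdot\big(q_t^\beta F[q_t^\beta]\big)
+\frac1{\gamma\beta}\Delta q_t^\beta,\qquad q_0^\beta=q_0 .
\end{equation}
Both are understood weakly, for continuous curves in $\Ptwo$ (Definition~\ref{def}). In \citet{shen} the force is $F[q]=-\nabla\Phi_q$, with $\Phi_q$ the first variation of a transport energy, and \eqref{eq:vfp}--\eqref{eq:fp} are their equations (8)--(9). The gradient form is not needed here.

\subsection{Particle Dynamics}

Take $(\bX_0,\bU_0)\sim\mu_0^{m,\beta}$ and an independent standard Brownian motion $\bB$ in $\R^d$. Let $\mathcal X$ be the Banach space of continuous curves $\bZ:[0,T]\to L^2$ adapted to the completed filtration of $(\bX_0,\bU_0,\bB)$, with norm
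\[
\|\bZ\|_*:=\max_{t\in[0,T]}e^{-2\ell t}\|\bZ_t\|.
\]
Time integrals and derivatives of such curves are taken in $L^2$. Put $G(\xi):=\gamma^{-1}F[\Law(\xi)](\xi)$. The particle form of \eqref{eq:vfp}, for unknowns $\bX,\bU\in\mathcal X$, is
\begin{equation}\label{eq:kin}
\bX_t=\bX_0+\frac1m\int_0^t\bU_s\,ds,\qquad
\bU_t=\bU_0+\gamma\int_0^tG(\bX_s)\,ds-\frac\gamma m\int_0^t\bU_s\,ds+\gamma\sigma\bB_t .
\end{equation}
The particle form of \eqref{eq:fp}, for $\bY\in\mathcal X$, is
\begin{equation}\label{eq:over}
\bY=\Gamma\bY,\qquad\text{where}\quad
(\Gamma\bZ)_t:=\bX_0+\int_0^tG(\bZ_s)\,ds+\sigma\bB_t .
\end{equation}

\section{Theoretical Analysis}

Section~\ref{sec:avg} expresses the kinetic system through the overdamped map $\Gamma$, and Section~\ref{sec:limit} draws the limit theorem from that expression. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Inertia as a Moving Average}\label{sec:avg}

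Substituting $\bU=m\dot\bX$ turns the second equation of \eqref{eq:kin} into
\begin{equation}\label{eq:ode}
\eps\dot\bX+\bX=\Gamma\bX+\bU_0/\gamma .
\end{equation}
The left side is inverted by an exponential average over the past, so we define the affine map
\begin{equation}\label{eq:A}
(A\bZ)_t:=\int_0^\infty e^{-r}\,\bZ_{(t-\eps r)^+}\,dr+(1-e^{-t/\eps})\frac{\bU_0}\gamma .
\end{equation}

\begin{proposition}[Factorization]\label{prop:fact}
Under Assumption~\ref{ass}, $\Gamma$ and $A\Gamma$ are $\frac12$-contractions of $\mathcal X$, and \eqref{eq:kin} is equivalent to $\bX=A\Gamma\bX$, $\bU=m\dot\bX$. In particular, \eqref{eq:kin} and \eqref{eq:over} each have exactly one solution.
\end{proposition}

The coefficients of \eqref{eq:kin} blow up as $m\to0$, but the weights in \eqref{eq:A} always have total mass one. This is why the contraction constant does not depend on $m$.

\subsection{The Overdamped Limit}\label{sec:limit}

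The passage from particles to laws is standard and takes place at a fixed mass.

\begin{proposition}[Particles and laws]\label{prop:law}
Under Assumption~\ref{ass}, $\Law(\bX_t,\bU_t)$ and $\Law(\bY_t)$ are the unique weak solutions of \eqref{eq:vfp} and \eqref{eq:fp} with the given initial laws.
\end{proposition}

We can now state Theorem~1 of \citet{shen}, with the constant that our argument gives.

\begin{theorem}[Kramers--Smoluchowski limit with rate]\label{thm}
Let Assumption~\ref{ass} hold. Then \eqref{eq:fp} has exactly one weak solution $q^\beta\in C([0,T];\Ptwo(\R^d))$, and for all $0<m\le1$,
\[
\sup_{t\in[0,T]}\Wtwo(q_t^{m,\beta},q_t^\beta)\le C_{T,\beta}\sqrt m,
\qquad
C_{T,\beta}:=\frac2\gamma\,e^{2\Lambda T/\gamma}\Big(M+\sqrt{2d/\beta}+\sqrt{C_0}\Big).
\]
Here $M:=\gamma^{-1}\sup_{t\le T}\big(\int|F[q_t^\beta]|^2\,dq_t^\beta\big)^{1/2}$ is finite and does not depend on $m$.
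\end{theorem}

The comparison takes one line. Since $\bX=A\Gamma\bX$ and $A\bY=A\Gamma\bY$,
\begin{equation}\label{eq:key}
\|\bX-\bY\|_*\le\|A\Gamma\bX-A\Gamma\bY\|_*+\|A\bY-\bY\|_*
\le\tfrac12\|\bX-\bY\|_*+\|A\bY-\bY\|_* .
\end{equation}
The last term no longer involves the kinetic solution. Apart from the initial momentum, it measures how far $\bY$ moves in a time of order $\eps$, and that distance is $\mathcal O(\sqrt\eps)$.

\begin{remark}
The triangle inequality also gives $\|A\bY-\bY\|_*\le\|A\Gamma\bY-A\Gamma\bX\|_*+\|\bX-\bY\|_*\le\frac32\|\bX-\bY\|_*$. The bound $2\|A\bY-\bY\|_*$ obtained from \eqref{eq:key} is therefore within a factor of three of the true coupling error $\|\bX-\bY\|_*$.
\end{remark}

\section{Comparison with Earlier Proofs}

\begin{table}[h]
\centering\small
\caption{Steps leading to the $\sqrt m$ bound. Both routes use the same coupling and the Lipschitz property of $G$, and both rely on the correspondence between particles and laws.}
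\label{tab}
\medskip
\begin{tabular}{@{}p{2.8cm}p{6.7cm}p{4.6cm}@{}}
\toprule
Step & \citet{huang}; \citet{shen} & This paper\\
\midrule
Construction & Two well-posedness results & One contraction estimate\\
Kinetic position & Stochastic convolution, then an exchange of integrals & The linear equation \eqref{eq:ode}\\
Moment bound & It\^o calculus and Gronwall's inequality & Continuity on $[0,T]$\\
Error & Four terms, by Cauchy--Schwarz and It\^o's isometry & An average of increments of $\bY$\\
Closing step & Gronwall's inequality again & The same contraction\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{What is saved.}
Table~\ref{tab} sets the two routes side by side. The moment bound could be shortened in the earlier proofs just as it is here. The other four savings come from the factorization. The weighted norm does the work of Gronwall's inequality, but it does so once, in the estimate already needed to show that the limit process exists.

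\paragraph{The shifted position.}
Another familiar route compares $\bY$ with $\bX+\bU/\gamma$. Returning from that variable to $\bX$ requires the further estimate $\sup_t\|\bU_t\|=\mathcal O(\sqrt m)$ on the kinetic solution. Inequality \eqref{eq:key} needs no a priori bound on $\bX$ or $\bU$.

\section{Conclusion}

Adding inertia to an overdamped equation composes its Picard map with a moving average. The quantitative Kramers--Smoluchowski limit then follows from the stability of the fixed point of a contraction, and its exponent $\frac12$ is the mean-square H\"older exponent of Brownian motion.

\appendix

\section{Related Work}

\paragraph{Small-mass limits by coupling.}
Driving both equations with the same noise and using an exponential kernel is classical \citep{nelson,freidlin}. Mean-field versions are due to \citet{narita}, \citet{altalibi} and \citet{son}. The closest results are Theorem~2.3 of \citet{huang}, which gives the same rate for confinement and convolution forces, and the theorem of \citet{shen} reproved here. We take the hypotheses, the coupling and the elementary inequality \eqref{eq:lip} from the latter. After an integration by parts, $\bX=A\Gamma\bX$ becomes the variation-of-constants formula of those papers. Our contribution is to keep that formula factored, so that the existence estimate also yields the rate. We have not seen this argument in earlier work.

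\paragraph{Variational and hypocoercive methods.}
The shifted position $\bX+\bU/\gamma$, which is the left side of \eqref{eq:ode}, goes back to \citet{kramers}. It is the coarse-graining map of \citet{duong} and of \citet{choi}, who obtain Wasserstein rates for singular interactions. \citet{blassel} uses hypocoercivity to treat equilibrium dynamics with position-dependent coefficients. These methods need more machinery and reach settings that ours does not.

\paragraph{Fixed-point methods.}
The weighted norm is due to \citet{bielecki}, and viewing a function of a law as a function on $L^2$ is the lifting popularized by P.-L. Lions. Inequality \eqref{eq:key} is the usual proof that the fixed point of a contraction depends continuously on a parameter. \citet{coghi}, following Tanaka, apply that principle to the dependence of McKean--Vlasov equations on their noise, and \citet{ramm} applies it to an elliptic singular perturbation. \citet{birrell} use a fixed-point reformulation with remainder terms to build higher-order small-mass approximations.

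\paragraph{Uniqueness of weak solutions.}
We claim no novelty for Proposition~\ref{prop:law}. Its proof freezes the law and applies Holmgren's duality method. The linear step could also be deduced from the superposition principle \citep[Theorem~2.5]{trevisan}.

\section{Definition}

\begin{definition}[Weak solution]\label{def}
Given a locally bounded Borel drift $b_s(\bz)$ on $[0,T]\times\R^n$ and a constant $n\times d$ matrix $\Sigma$, put
$\mathcal L^bf:=\partial_sf+b\cdot\nabla f+\frac12\Sigma\Sigma^\top\!:\nabla^2f$.
A curve $\nu\in C([0,T];\Ptwo(\R^n))$ solves the linear equation with drift $b$ if
\begin{equation}\label{eq:weak}
\int f_t\,d\nu_t-\int f_0\,d\nu_0=\int_0^t\!\!\int\mathcal L^bf\,d\nu_s\,ds
\qquad\text{for all }t\le T,\ f\in C_c^{1,2}([0,t]\times\R^n).
\end{equation}
It is a weak solution of \eqref{eq:fp} if this holds with $n=d$, $b_s=\gamma^{-1}F[\nu_s]$ and $\Sigma=\sigma I$. It is a weak solution of \eqref{eq:vfp} if this holds with $n=2d$, $b_s(\bx,\bu)=(\bu/m,\ F[q_s](\bx)-\gamma\bu/m)$ and $\Sigma=(0,\gamma\sigma I)^\top$, where $q_s$ is the position marginal of $\nu_s$.
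\end{definition}

For continuous curves this is the usual distributional notion \citep[Remark~2.3]{trevisan}.

\section{Assumptions}

These are the hypotheses of \citet[Assumption~3]{shen}.

\begin{assumption}[Force and initial laws]\label{ass}
The map $F:\Ptwo(\R^d)\times\R^d\to\R^d$ is Borel and depends on neither $m$ nor $\beta$. For all laws $\alpha,\alpha'\in\Ptwo(\R^d)$ and points $\bx,\by$,
\[
|F[\alpha](\bx)-F[\alpha](\by)|\le L_{\bx}|\bx-\by|,
\qquad
\Big(\int|F[\alpha]-F[\alpha']|^2\,d\alpha'\Big)^{1/2}\le L_{\mathcal W}\,\Wtwo(\alpha,\alpha'),
\]
with constants $L_{\bx},L_{\mathcal W}\ge0$, and $\Lambda:=L_{\bx}+L_{\mathcal W}$. There are $q_0\in\Ptwo(\R^d)$ and $C_0\ge0$ such that, for each $0<m\le1$, the law $\mu_0^{m,\beta}\in\Ptwo(\R^{2d})$ has position marginal $q_0$ and $\int|\bu|^2\,d\mu_0^{m,\beta}\le C_0m$.
\end{assumption}

\section{Proofs}\label{app:proofs}

\noindent\textbf{Proposition~\ref{prop:fact}} (Factorization).
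The maps $\Gamma$ and $A\Gamma$ are $\frac12$-contractions of $\mathcal X$, and \eqref{eq:kin} is equivalent to $\bX=A\Gamma\bX$, $\bU=m\dot\bX$. Both particle equations are uniquely solvable.

\begin{proof}
\emph{Contraction.}
Let $\xi,\xi'\in L^2$ have laws $\alpha,\alpha'$. Adding and subtracting $F[\alpha](\xi')$ gives
\begin{equation}\label{eq:lip}
\|G(\xi)-G(\xi')\|\le\gamma^{-1}\big(L_{\bx}\|\xi-\xi'\|+L_{\mathcal W}\Wtwo(\alpha,\alpha')\big)\le\ell\,\|\xi-\xi'\| .
\end{equation}
Since $G(0)$ is a constant vector, $G$ maps $L^2$ continuously into itself, and $\Gamma$ maps $\mathcal X$ into itself. So does $A$. For $\bZ,\bZ'\in\mathcal X$ and $0\le s\le t\le T$,
\[
\|(\Gamma\bZ)_s-(\Gamma\bZ')_s\|\le\|\bZ-\bZ'\|_*\int_0^s\ell e^{2\ell v}\,dv\le\tfrac12e^{2\ell t}\|\bZ-\bZ'\|_* .
\]
By \eqref{eq:A}, $(A\Gamma\bZ)_t-(A\Gamma\bZ')_t$ is an average of these differences over $s\in[0,t]$, so it obeys the same bound. Hence both maps are $\frac12$-contractions, and each has exactly one fixed point.

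\emph{Equivalence.}
The substitution $s=t-\eps r$ in \eqref{eq:A} gives
\[
(A\bZ)_t=e^{-t/\eps}\bZ_0+\frac1\eps\int_0^te^{-(t-s)/\eps}\big(\bZ_s+\bU_0/\gamma\big)\,ds .
\]
Thus $A\bZ$ is the unique $C^1$ curve $\bV$ with $\eps\dot\bV+\bV=\bZ+\bU_0/\gamma$ and $\bV_0=\bZ_0$. The first equation of \eqref{eq:kin} says that $\bX$ is $C^1$, starts at $\bX_0$, and has $m\dot\bX=\bU$. Given this, the friction term equals $\gamma(\bX_t-\bX_0)$, and the second equation divided by $\gamma$ is \eqref{eq:ode}. As $\Gamma\bX$ also starts at $\bX_0$, the equivalence follows.
\end{proof}

\noindent\textbf{Proposition~\ref{prop:law}} (Particles and laws).
The laws of $(\bX_t,\bU_t)$ and $\bY_t$ are the unique weak solutions of \eqref{eq:vfp} and \eqref{eq:fp}.

\medskip
Call a Borel drift $b$ \emph{admissible} if every $b_s$ is $L$-Lipschitz, for a common $L$, and $\sup_s|b_s(0)|<\infty$. We use two textbook facts about $d\bZ_s=b_s(\bZ_s)\,ds+\Sigma\,d\bB_s$, both valid for degenerate $\Sigma$ \citep[Chapter~5]{friedman}.
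\begin{itemize}\itemsep2pt
\item[(a)] For admissible $b$ and a square-integrable initial value independent of $\bB$, there is a unique strong solution. It is continuous in $L^2$, and it is $e^{LT}$-Lipschitz in the starting point.
\item[(b)] Suppose also that $b$ is smooth, with bounded spatial derivatives of each positive order. For $\phi\in C_c^\infty(\R^n)$, the function $f_s(\bz):=\mathbb E[\phi(\bZ_t)\mid\bZ_s=\bz]$ lies in $C^{1,2}([0,t]\times\R^n)$ and solves Kolmogorov's backward equation $\mathcal L^bf=0$, $f_t=\phi$.
\end{itemize}

\begin{proof}
\emph{Existence.}
A curve in $\mathcal X$ is the uniform $L^2$ limit of its left-endpoint step approximations. It therefore has a progressively measurable representative with the same time integrals. The right sides of \eqref{eq:kin} and \eqref{eq:over} thus give versions of $(\bX,\bU)$ and $\bY$ that are It\^o processes. Taking expectations in It\^o's formula yields \eqref{eq:weak}, and continuity in $L^2$ gives continuity of the laws in $\Wtwo$.

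\emph{Linear uniqueness.}
Let $\nu$ satisfy \eqref{eq:weak} with an admissible $b$. Extend $b$ by zero outside $[0,T]$, and mollify it in time and space at scale $\delta\le1$. The resulting drifts $b^\delta$ are as in (b), are $L$-Lipschitz, and satisfy $|b^\delta_s(\bz)|\le C(1+|\bz|)$ uniformly in $\delta$. For almost every $s$ we have $b^\delta_s(\bz)\to b_s(\bz)$ at all $\bz$: Lebesgue differentiation gives this at rational $\bz$, and the Lipschitz bound extends it.

Fix $t$ and $\phi$, and let $f^\delta$ be given by (b) for $b^\delta$. Then $|f^\delta|\le\sup|\phi|$, and $|\nabla f^\delta|\le e^{LT}\sup|\nabla\phi|$ by (a). Apply \eqref{eq:weak} to $f^\delta\chi(\cdot/R)$, where $\chi\in C_c^\infty$ equals $1$ near the origin. The terms with a derivative on the cutoff are $\mathcal O((1+|\bz|)/R)$, so letting $R\to\infty$ gives
\[
\int\phi\,d\nu_t-\int f_0^\delta\,d\nu_0=\int_0^t\!\!\int(b-b^\delta)\cdot\nabla f^\delta\,d\nu_s\,ds .
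\]
The right side tends to zero with $\delta$, by dominated convergence. Hence $b$, $\Sigma$ and $\nu_0$ determine $\nu_t$.

\emph{Nonlinear uniqueness.}
Let $\nu$ be a weak solution of \eqref{eq:vfp} or \eqref{eq:fp}, and let $b$ be its drift from Definition~\ref{def}. This drift is admissible, because Assumption~\ref{ass} with $\alpha'$ the Dirac mass $\delta_0$ gives $|F[\alpha](0)|\le|F[\delta_0](0)|+L_{\mathcal W}\Wtwo(\alpha,\delta_0)$. Take the solution in (a) with this drift, started from $(\bX_0,\bU_0)$ or $\bX_0$ respectively. Its laws satisfy \eqref{eq:weak} by It\^o's formula, so they equal $\nu_t$ by linear uniqueness. The process therefore solves \eqref{eq:kin} or \eqref{eq:over}, and by Proposition~\ref{prop:fact} it is $(\bX,\bU)$ or $\bY$.
\end{proof}

\noindent\textbf{Theorem~\ref{thm}} (Kramers--Smoluchowski limit with rate).
Equation \eqref{eq:fp} has exactly one weak solution $q^\beta$, and $\sup_{t\le T}\Wtwo(q_t^{m,\beta},q_t^\beta)\le C_{T,\beta}\sqrt m$ for $0<m\le1$.

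\begin{proof}
By Proposition~\ref{prop:law}, the unique weak solution is $q_t^\beta=\Law(\bY_t)$, and $q_t^{m,\beta}=\Law(\bX_t)$. The constant $M=\max_{t\le T}\|G(\bY_t)\|$ is finite by continuity. It is determined by $q^\beta$, so it does not depend on $m$. From \eqref{eq:over} and $\|\bB_t-\bB_s\|=\sqrt{d\,|t-s|}$,
\[
\|\bY_{(t-h)^+}-\bY_t\|\le Mh+\sigma\sqrt{d\,h}\qquad(h\ge0).
\]
Set $h=\eps r$ and average against $e^{-r}dr$. Since $\int_0^\infty re^{-r}dr=1$ and $\int_0^\infty\sqrt r\,e^{-r}dr\le1$,
\[
\|(A\bY)_t-\bY_t\|\le M\eps+\sigma\sqrt{d\,\eps}+\frac{\|\bU_0\|}\gamma
\le\frac{\sqrt m}\gamma\Big(M+\sqrt{2d/\beta}+\sqrt{C_0}\Big).
\]
Inequality \eqref{eq:key} gives $\|\bX-\bY\|_*\le2\|A\bY-\bY\|_*$. Therefore, for every $t\le T$,
\[
\Wtwo(q_t^{m,\beta},q_t^\beta)\le\|\bX_t-\bY_t\|\le2e^{2\ell T}\|A\bY-\bY\|_*\le C_{T,\beta}\sqrt m .\qedhere
\]
\end{proof}

\section{Limitations}

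The theorem and its rate are known, and only the argument is offered as new. It relies on constant friction and a globally Lipschitz force. As in \citet{shen}, Assumption~\ref{ass} is a hypothesis, and we do not verify it for a particular transport energy. The constant grows with the horizon. Its exponential factor is $e^{2\Lambda T/\gamma}$, against $e^{2\Lambda^2T^2/\gamma^2}$ in their proof, so that factor is smaller only when $\Lambda T>\gamma$.

\end{document}
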